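\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Subclass Momentum: An Optimal Heterogeneous Boosting Machine}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A heterogeneous boosting machine fits each base hypothesis in one of $K$ subclasses, drawn with probabilities $\phi_1,\dots,\phi_K$.
For a loss with condition number $\kappa$, Parnell et al.\ proved that $O(\kappa^2\Theta^{-2}\log(1/\varepsilon))$ fits give relative accuracy $\varepsilon$, where $\Theta$ is the minimum cosine angle.
Accelerated boosting lowers $\kappa^2$ to $\sqrt\kappa$ for a single class, but keeps the factor $\Theta^{-2}$.
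We show that heterogeneity allows this factor to be accelerated too.
Under the same assumptions, a machine that keeps one momentum ensemble per subclass needs only
\[
O\Big(\sqrt\kappa\,\sum_{k=1}^K\min\Big\{\frac{\phi_k}{\Theta^2},\ \frac{\sqrt{\phi_k}}{\Theta\,\theta_k^2}\Big\}\log\frac1\varepsilon\Big)
\]
fits, where $\theta_k$ is the cosine angle of subclass $k$ inside its own span.
The sum never exceeds $\Theta^{-2}$, and for fixed $\theta_k$ it is linear in $1/\Theta$.
We also prove a lower bound for randomized methods that choose subclasses adaptively and use gradient or Newton fits.
For small angles, and when the two largest $\phi_k$ are comparable, it matches a root-mean-square refinement of our upper bound up to a constant factor.
\end{abstract}

\section{Introduction}

Most of the time spent training a boosted model goes into fitting base hypotheses, and the number of fits also bounds the size of the model.
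Convergence theory for boosting therefore asks how many fits are needed to reach a given training loss.

Heterogeneous boosting draws its hypotheses from several subclasses, such as trees of different depths, trees on different features, or linear regressors.
Parnell et al.~\cite{snap} introduced the Heterogeneous Newton Boosting Machine (HNBM), which underlies SnapBoost.
It samples a subclass from a probability mass function (PMF) $\Phi$ and takes a damped Newton step within it.
For a $\mu$-strongly convex loss with $S$-Lipschitz gradients, and $\kappa=S/\mu$, their main theorem states that the learning rate $1/\kappa$ gives
\begin{equation}\label{eq:old}
\E[L(f^M)-L^*]\le\big(1-\Theta^2/\kappa^2\big)^M\,(L(0)-L^*).
\end{equation}

The minimum cosine angle $\Theta$ can be small for two different reasons.
A subclass may cover its own span poorly, or the spans of different subclasses may be nearly linearly dependent.
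The second situation is natural in heterogeneous boosting: features are correlated, and a smooth regressor can be close to a sum of trees.
The bound \eqref{eq:old} and its accelerated counterpart~\cite{agbm} pay a quadratic price for both effects.
We show that the price of the second is only linear, and we determine how the two combine.

\paragraph{Contributions.}
\begin{itemize}
\item We give an Accelerated Heterogeneous Boosting Machine (AHBM). It accesses the subclasses only through ordinary least-squares fits.
\item We replace the exponent $\Theta^2/\kappa^2$ in \eqref{eq:old} by $1/(40\sqrt\kappa\,T)$, where $T$ is at most the sum in Table~\ref{tab:rates} (Theorem~\ref{thm:upper}). Each term of the sum separately controls the number of fits in its own subclass.
\item We deduce bounds linear in $1/\Theta$ for trees on subsampled, binned features, and for the number of linear regressors in a SnapBoost ensemble (Section~\ref{sec:trees}).
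\item We prove a matching lower bound, which allows a different price for each subclass (Theorem~\ref{thm:lower}).
\end{itemize}

\begin{table}[h]
\centering
\caption{Number of fits for relative accuracy $\varepsilon$, omitting constants and $\log(1/\varepsilon)$.}
\label{tab:rates}
\begin{tabular}{lll}
\toprule
Method & Subclasses & Fits\\
\midrule
HNBM \cite{snap} & any PMF & $\kappa^2/\Theta^2$\\
Randomized gradient boosting \cite{rgbm} & uniform selection rules & $\kappa/\Theta^2$\\
Restarted accelerated boosting \cite{agbm} & one class & $\sqrt\kappa/\Theta^2$\\
AHBM & any PMF & $\sqrt\kappa\sum_k\min\{\phi_k/\Theta^2,\ \sqrt{\phi_k}/(\Theta\theta_k^2)\}$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Related Work}

\textbf{Randomized and Newton Boosting.}
The minimum cosine angle is due to Lu and Mazumder~\cite{rgbm}, and non-uniform sampling of subclasses appears in \cite{cortes,snap}.
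Zozoulenko et al.~\cite{grn,aicn} recently obtained linear rates for Newton boosting with Hessian-dominated losses, which can improve the dependence on $\kappa$ in \eqref{eq:old}.
They use a different angle, measured in the Hessian norm along the trajectory, and their exponents are quadratic in it.

\textbf{Accelerated Boosting.}
The closest earlier result is that of Lu, Karimireddy, Ponomareva and Mirrokni~\cite{agbm}, who combine Nesterov's method with corrected residuals.
Their method has also been applied to componentwise boosting~\cite{schalk}.
Our outer loop is a strongly convex, randomized version of their scheme, and the factor $\sqrt\kappa$ is due to their idea.
The improvement in $\Theta$ comes from our inner loop.

\textbf{Coordinate Descent and Error Feedback.}
When every subclass is a linear space, a fit is a projection and boosting is block coordinate descent.
Acceleration and square-root sampling are well known in that setting~\cite{nes12,nuacdm,nesstich}.
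Accelerated matching pursuit~\cite{locatello} drives its momentum with randomly sampled hypotheses, so it also relies on an update that is linear in the residual.
A best fit in a general subclass is nonlinear and biased.
We handle this with the tracking update of EF21~\cite{ef21}, applied to the running sum of residuals.
Counting calls to different oracles separately follows the literature on sliding~\cite{lanzhou,ivanova}.

\textbf{Lower Bounds.}
Our hard instance builds on Nesterov's chain quadratic~\cite{nesbook} and on direct sums as used for finite-sum problems~\cite{ws}.
Chain constructions for linear minimization oracles appear in \cite{grimmer}, and random permutations are used against randomized methods in \cite{pokutta}.
The additional task here is to control the angles within and between subclasses at the same time, with exact best fits.

\section{Accelerated Heterogeneous Boosting}

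This section sets up the problem, describes the machine and states its convergence rate.

\subsection{Preliminaries}

The training set is $(x_i,y_i)$, $i\in[n]$.
We identify a function with its vector of predictions in $\R^n$, use the Euclidean norm, and write $L(f)=\sum_i l(y_i,f_i)$.

\begin{assumption}[Curvature]\label{as:loss}
The loss is twice differentiable in its second argument, with $0<\mu\le l''\le S$.
\end{assumption}

\begin{assumption}[Subclasses]\label{as:class}
For $k\in[K]$, subclass $k$ is $\{\sigma b:\sigma\in\R,\ b\in\mathcal B_k\}$, where $\mathcal B_k$ is a nonempty compact set of unit vectors.
\end{assumption}

These are the assumptions of \cite{snap}, except that $\mathcal B_k$ need not be finite.
Let $V_k$ be the span of $\mathcal B_k$, let $V=V_1+\dots+V_K$, and let $P_k$ and $P$ be the orthogonal projections onto $V_k$ and $V$.
The projections are used only in the analysis.
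Let $f^*$ minimize $L$ over $V$, and put $L^*=L(f^*)$.

For $r\in\R^n$ let $N_k(r)=\max_{b\in\mathcal B_k}|\ip br|$.
This is a seminorm, and $N_k(r)=N_k(P_kr)=N_k(Pr)$.
A \emph{fit} returns the least-squares approximation $F_k(r)=\ip br\,b$, where $b$ attains the maximum and ties are broken by a fixed rule.
Expanding the square gives
\begin{equation}\label{eq:fit}
\|Q(r-F_k(r))\|^2=\|Qr\|^2-N_k(r)^2\qquad\text{for }Q\in\{P_k,P\}.
\end{equation}

\subsection{Angles Within and Between Subclasses}

Fix a PMF $\Phi=(\phi_1,\dots,\phi_K)$ with positive entries.

\begin{definition}[Cosine angles]
With all minima taken over unit vectors,
\[
\Theta=\min_{c\in V}\sum_k\phi_kN_k(c),\qquad
\bar\Theta=\min_{c\in V}\Big(\sum_k\phi_kN_k(c)^2\Big)^{1/2},\qquad
\theta_k=\min_{c\in V_k}N_k(c).
\]
\end{definition}

Here $\Theta$ is the angle in \eqref{eq:old}, and $\Theta\le\bar\Theta\le\Theta/\sqrt{\min_k\phi_k}$.
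All these angles are positive by compactness, so introducing $\theta_k$ adds no assumption.
By definition,
\begin{equation}\label{eq:own}
\theta_k\|P_kr\|\le N_k(r)\le\|P_kr\|.
\end{equation}
In what follows, $\bar\Theta$ and $\theta_k$ may be replaced by any positive lower bounds.

\begin{definition}[Certificate]
A certificate consists of numbers $\alpha_k,\omega_k\ge0$ such that
\begin{equation}\label{eq:cert}
\sum_k\big(\alpha_kN_k(c)^2+\omega_k^2\|P_kc\|^2\big)\ge\|c\|^2\qquad\text{for all }c\in V.
\end{equation}
Its loads are $T_k=\alpha_k+\omega_k/\theta_k^2$, and its total load is $T=\sum_kT_k$.
\end{definition}

Always $T\ge1$. Otherwise every $\omega_k<1$, and \eqref{eq:cert} would give $1\le\sum_k(\alpha_k+\omega_k^2)\le T<1$.

By \eqref{eq:own}, we obtain a certificate by setting each pair $(\alpha_k,\omega_k)$ to either $(\phi_k/\bar\Theta^2,0)$ or $(0,\sqrt{\phi_k}/\bar\Theta)$.
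Taking the smaller load for each $k$ gives the \emph{standard certificate}, with
\begin{equation}\label{eq:Tk}
T_k=\min\Big\{\frac{\phi_k}{\bar\Theta^2},\ \frac{\sqrt{\phi_k}}{\bar\Theta\,\theta_k^2}\Big\}.
\end{equation}

\subsection{The Boosting Machine}

Algorithm~\ref{alg:inner} builds an ensemble that approximates $Pt$ for a given target $t$.
It records the sum $z$ of all residuals so far, and each subclass maintains an ensemble $u_k\in V_k$ that tracks $P_kz$.
A weighted sum of the $u_k$ is added to the model at every step, whichever subclass is sampled.
One fit can thus keep moving the model for many steps.
Algorithm~\ref{alg:outer} calls this routine inside an accelerated gradient method.

\begin{algorithm}[h]
\caption{Subclass momentum, $\Pi(t)$}\label{alg:inner}
\begin{algorithmic}[1]
\State \textbf{parameters:} $J=\lceil4T\rceil$, \ $\psi_k=T_k/T$, \ $\gamma_k=\omega_k^2/(4T^2)$
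\State \textbf{initialize:} $f=z=u_1=\dots=u_K=0$
\For{$j=1,\dots,J$}
\State Apply momentum: $\tilde f^j=f+\sum_k\gamma_ku_k$
\State Update residuals: $r^j=t-\tilde f^j$, \ $z\gets z+r^j$
\State Draw an index $k$ with probability $\psi_k$, independently of the past
\State Fit twice: $f\gets\tilde f^j+F_k(r^j)$, \ $u_k\gets u_k+F_k(z-u_k)$
\EndFor
\State \textbf{output:} $\frac1J\sum_{j=1}^J\tilde f^j$
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[h]
\caption{Accelerated Heterogeneous Boosting Machine, with a budget of $M$ fits}\label{alg:outer}
\begin{algorithmic}[1]
\State \textbf{initialize:} $f=v=a=0$, \ $\tau=1/(2\sqrt\kappa)$
\For{$\lfloor M/(4J)\rfloor$ rounds}
\State $\bar f=(f+\tau v)/(1+\tau)$, \ $g=\nabla L(\bar f)$
\State $f\gets\bar f-\Pi(g)/S$
\State $c=(1-\tau)a-(\tau/\mu)g$, \ $\hat c=\Pi(c)$
\State $v\gets(1-\tau)v+\tau\bar f+\hat c$, \ $a\gets c-\hat c$
\EndFor
\State \textbf{output:} $\hat f=f$
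\end{algorithmic}
\end{algorithm}

The vectors $z$, $a$ and $c$ serve only as regression targets on the training set.
All models are linear combinations of fitted hypotheses, so $\hat f$ is an ensemble of at most $M$ of them.
If $\sum_k\gamma_ku_k$ is updated incrementally, maintaining the prediction vectors takes $O(n)$ operations per fit.

\subsection{Theoretical Guarantees}

The key step is that $O(T)$ fits yield a projection of constant relative accuracy.

\begin{lemma}\label{lem:inner}
For every certificate and every $t\in\R^n$, we have $\Pi(t)\in V$ and
\[
\E\|\Pi(t)-Pt\|^2\le\tfrac14\|Pt\|^2 .
\]
\end{lemma}

Appendix~\ref{app:inner} contains the proof.
It constructs an energy in which the error caused by the lag of $u_k$ is paid for by the fit $F_k(r^j)$.
Bounded energy keeps $\sum_k\gamma_k\|P_kz\|^2$ bounded.
This part of the average residual $z/J$ therefore decays like $1/J$, whereas the usual descent argument gives $1/\sqrt J$.

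\begin{theorem}\label{thm:upper}
Under Assumptions \ref{as:loss} and \ref{as:class}, for every certificate and every $M$, Algorithm~\ref{alg:outer} makes at most $M$ fits and satisfies
\begin{equation}\label{eq:main}
\E[L(\hat f)-L^*]\le4\exp\Big(-\frac{M}{40\sqrt\kappa\,T}\Big)\,(L(0)-L^*).
\end{equation}
The expected number of fits in subclass $k$ is at most $MT_k/T$.
For the standard certificate,
\[
T\le\sum_k\min\Big\{\frac{\phi_k}{\Theta^2},\frac{\sqrt{\phi_k}}{\Theta\theta_k^2}\Big\}
\le\min\Big\{\frac1{\Theta^2},\ \frac1\Theta\sum_k\frac{\sqrt{\phi_k}}{\theta_k^2}\Big\}.
\]
\end{theorem}

\begin{proof}[Proof outline]
The virtual iterate $w=v+Pa$ follows the momentum recursion of Nesterov's method with the exact projected gradient $Pg$.
By Lemma~\ref{lem:inner}, the potential $L(f)-L^*+\frac\mu2\|w-f^*\|^2+\mu\|Pa\|^2$ contracts in expectation by $1-\tau$ in each round.
A round uses at most $20T$ fits.
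Appendix~\ref{app:upper} gives the complete argument.
\end{proof}

Relative accuracy $\varepsilon\le1/2$ is thus reached with $O(\sqrt\kappa\,T_k\log(1/\varepsilon))$ expected fits in subclass $k$, for all $k$ simultaneously.

\textbf{Comparison with merging the subclasses.}
One could instead run accelerated boosting on the union of the subclasses, whose angle is $\Theta_\cup=\min_{c\in V,\|c\|=1}\max_kN_k(c)$.
The bound of \cite{agbm} then calls for order $\sqrt\kappa\,\Theta_\cup^{-2}\log(1/\varepsilon)$ searches through every subclass.
For uniform $\Phi$ we have $\bar\Theta^2\ge\Theta_\cup^2/K$, so $T_k\le\min\{\Theta_\cup^{-2},\Theta_\cup^{-1}\theta_k^{-2}\}$.
Theorem~\ref{thm:upper} improves on this option as well.

\textbf{A new algorithm is necessary.}
Let $L(f)=\frac\mu2(f_1+1)^2+\frac S2f_2^2$ on $\R^2$.
Take two equally likely subclasses, spanned by $b_\pm=(s,\pm\sqrt{1-s^2})$ with $0<s\le1/2$.
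Then $\bar\Theta=s$, $\theta_k=1$ and $L^*=0$.
The derivatives $g_\pm=\ip{\nabla L(f)}{b_\pm}$ are positive at $f=0$.
An HNBM step along $b_+$ multiplies $g_+$ by $1-1/\kappa$, does not decrease $g_-$, and lowers their sum by
\[
\frac{g_+}\kappa\cdot\frac{2\mu s^2}{\mu s^2+S(1-s^2)}\le\frac{4s^2}{\kappa^2}\,g_+ .
\]
A step along $b_-$ is symmetric.
Since $g_++g_-=2s\mu(f_1+1)$, every run has $L(f^M)\ge(1-4s^2/\kappa^2)^{2M}L(0)$.
For small $s$, HNBM therefore needs order $\kappa^2/s^2$ fits to halve the loss, while AHBM needs $O(\sqrt\kappa/s)$.

\section{Application to Trees and Linear Regressors}\label{sec:trees}

The angle $\theta_k$ depends on one subclass only, and it can often be bounded independently of the data.

\subsection{Decision Trees on Subsampled Features}

Suppose that each feature is binned into at most $h$ ordered values.
Let subclass $k$ consist of the trees on a fixed set of $p$ features, with a depth limit of at least $2p$.
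Such a tree can isolate any cell of the grid on these features.
The normalized indicators of the nonempty cells therefore lie in $\mathcal B_k$, and they form an orthonormal basis of $V_k$.
Hence $\theta_k^2\ge h^{-p}$, and
\[
T\le h^p\sqrt K/\Theta
\]
on every dataset.
For additive models on $d$ features this gives $T\le h\sqrt d/\Theta$.

There is no such data-independent bound on $\Theta$.
Take $p=1$ and two binary features that differ only on example $i$, with every bin holding at least $n/3$ examples.
Then $e_i\in V$ and $N_k(e_i)^2\le3/n$, so $\Theta\le\sqrt{3/n}$.
The gain over $\Theta^{-2}$ is thus unbounded even when $h$, $p$ and $K$ are fixed.

\subsection{Linear Regressors}

SnapBoost mixes trees with linear regressors on a fixed set of random Fourier features.
Without a ridge penalty, the latter subclass is a linear space, so its angle is $\theta_k=1$.
Whatever the tree subclasses are, AHBM fits only
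\[
O\big(\sqrt{\kappa\phi_k}\;\Theta^{-1}\log(1/\varepsilon)\big)
\]
linear regressors in expectation.
The corresponding bound from \eqref{eq:old} is $O(\kappa^2\phi_k\Theta^{-2}\log(1/\varepsilon))$.

\section{Optimality}\label{sec:lower}

We now show that both branches of \eqref{eq:Tk}, and their product with $\sqrt\kappa$, are unavoidable.

A \emph{black-box boosting method} knows the training set, the loss, $\Phi$ and lower bounds on the angles.
It learns about the subclasses only through fits.
For each fit it chooses a subclass, an arbitrary target $r\in\R^n$, and either unit weights or Newton weights $l''(y_i,f_i)$ at any $f\in\R^n$.
It receives the exact weighted least-squares fit, with ties broken by an enumeration that is part of the instance.
It outputs a linear combination of the hypotheses received.
The method may be randomized and adaptive, and its computation is unrestricted.
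Both HNBM and AHBM are of this form.

\begin{theorem}\label{thm:lower}
Let $K\ge2$, $\phi_1\ge\dots\ge\phi_K>0$ and $q=\phi_2/\phi_1$.
Fix numbers $0<\mu\le S$, $0<\theta_k\le1/12$ and $0<\bar\Theta\le\sqrt{q\phi_K/200}$, and define $T_k$ by \eqref{eq:Tk}.
Let a fit in subclass $k$ have price $p_k>0$.
Consider a black-box boosting method that, on every instance, makes at most $M$ fits and has expected total price at most $C$.
There is an instance satisfying Assumptions \ref{as:loss} and \ref{as:class}, with finite sets $\mathcal B_k$ and with angles at least $\bar\Theta,\theta_1,\dots,\theta_K$, on which
\[
\E[L(\hat f)-L^*]\ge\frac1{30}\exp\Big(-\frac{15000\,C}{q\sqrt\kappa\,\sum_kp_kT_k}\Big)\,(L(0)-L^*)>0 .
\]
\end{theorem}

\begin{proof}[Proof outline]
Each subclass but one receives its own block of examples.
On that block the loss is a chain quadratic whose minimizer decays over $\Omega(q\sqrt\kappa\,T_k)$ links.
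The hypotheses are truncations of the chain, and a discrete Sobolev inequality shows that they have the required angles.
The links are hidden among randomly placed decoy examples, so that each fit uncovers at most one.
Appendix~\ref{app:lower} gives the complete argument.
\end{proof}

For $\varepsilon\le1/900$, relative accuracy $\varepsilon$ therefore costs $\Omega(q\sqrt\kappa\sum_kp_kT_k\log(1/\varepsilon))$.
AHBM pays $O(\sqrt\kappa\sum_kp_kT_k\log(1/\varepsilon))$ without knowing the prices.
In particular, take uniform $\Phi$, $\theta_k=\theta\le1/12$ and $\bar\Theta^2\le1/(200K)$.
Up to absolute constants, the minimax number of fits is then
\[
\sqrt\kappa\;\min\Big\{\frac1{\bar\Theta^2},\ \frac{\sqrt K}{\bar\Theta\,\theta^2}\Big\}\,\log\frac1\varepsilon .
\]
Letting $\theta\to0$ shows that no bound in terms of $\kappa$ and $\bar\Theta$ alone can improve the order $\sqrt\kappa/\bar\Theta^2$.

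\section{Conclusion}

One momentum ensemble per subclass reduces the cost of near-dependence between subclasses from $\Theta^{-2}$ to $\Theta^{-1}$, and this gain combines with the accelerated dependence on $\kappa$.
In the range of Theorem~\ref{thm:lower}, the resulting complexity is optimal up to a factor $O(\phi_1/\phi_2)$.

Unlike HNBM, the new machine needs lower bounds on the angles to set its parameters.
Its constants are not optimized, and for $K=1$ it only recovers the order of \cite{agbm}.
The lower bound uses very large training sets, so it concerns guarantees that do not depend on $n$.
It also leaves open whether sample weights other than unit and Newton weights can help.

\section*{Broader Impact}

These results are theoretical and concern the training loss.
Fewer fits may reduce training cost and model size.
We make no claim about generalization, privacy or fairness.

\appendix

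\section{Proof of Lemma \ref{lem:inner}}\label{app:inner}

By induction, $u_k\in V_k$ and $f,\tilde f^j\in V$, so $\Pi(t)\in V$.
Put $\delta_k=\omega_k/T$. Then
\[
\gamma_k=\delta_k^2/4,\qquad \psi_k=\alpha_k/T+\delta_k/\theta_k^2,\qquad \delta_k\le\psi_k\theta_k^2\le1 .
\]
Define the energy
\[
\mathcal E=\|P(t-f)\|^2+\sum_k\gamma_k\big(\|P_kz\|^2+\|P_kz-u_k\|^2\big).
\]
Its initial value is $\|Pt\|^2$.

Condition on the state $(f,z,u_1,\dots,u_K)$ before step $j$, and mark the next state by $+$.
The residual $r=r^j$ is determined by this state.
Write $d_k=P_kr$, $e_k=P_kz-u_k$ and $u=\sum_k\gamma_ku_k$.
We bound the three kinds of terms in $\mathcal E^+$.

First, $P(t-f)=Pr+u$, so $\|Pr\|^2\le\|P(t-f)\|^2-2\ip ur$.
Together with \eqref{eq:fit}, this gives
\begin{equation}\label{eq:a1}
\E\|P(t-f^+)\|^2\le\|P(t-f)\|^2-2\sum_k\gamma_k\ip{u_k}{d_k}-\sum_k\psi_kN_k(r)^2 .
\end{equation}
Second, $P_kz^+=P_kz+d_k$ and $P_kz=u_k+e_k$, so
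\begin{equation}\label{eq:a2}
\|P_kz^+\|^2=\|P_kz\|^2+2\ip{u_k}{d_k}+\|e_k+d_k\|^2-\|e_k\|^2 .
\end{equation}
Third, $P_k(z^+-u_k)=e_k+d_k$, and $u_k$ is updated with probability $\psi_k$.
By \eqref{eq:fit} and \eqref{eq:own},
\begin{equation}\label{eq:a3}
\E\|P_kz^+-u_k^+\|^2\le(1-\psi_k\theta_k^2)\|e_k+d_k\|^2\le(1-\delta_k)\|e_k+d_k\|^2 .
\end{equation}
Multiply \eqref{eq:a2} and \eqref{eq:a3} by $\gamma_k$, sum over $k$, and add \eqref{eq:a1}.
The terms $\ip{u_k}{d_k}$ cancel, leaving
\[
\E\,\mathcal E^+-\mathcal E\le\sum_k\gamma_k\big[(2-\delta_k)\|e_k+d_k\|^2-2\|e_k\|^2\big]-\sum_k\psi_kN_k(r)^2 .
\]
If $\delta_k>0$, convexity gives
\[
\|e_k+d_k\|^2\le\frac{\|e_k\|^2}{1-\delta_k/2}+\frac{\|d_k\|^2}{\delta_k/2},
\]
so the bracket is at most $4\|d_k\|^2/\delta_k$.
The $k$-th term of the first sum is then at most $\delta_k\|d_k\|^2\le\delta_kN_k(r)^2/\theta_k^2$.
This bound also holds if $\delta_k=0$. Hence
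\[
\E\,\mathcal E^+\le\mathcal E-\frac1T\sum_k\alpha_kN_k(r^j)^2 .
\]

Take full expectations and sum over $j$.
Let $\bar r=\frac1J\sum_jr^j=t-\Pi(t)$, so that the final value of $z$ is $J\bar r$.
Keep only the terms $\gamma_k\|P_kz\|^2$ of the final energy, and use the convexity of $N_k^2$:
\[
\E\Big[\frac{J^2}{4T^2}\sum_k\omega_k^2\|P_k\bar r\|^2+\frac JT\sum_k\alpha_kN_k(\bar r)^2\Big]\le\|Pt\|^2 .
\]
Both coefficients are at least $4$, because $J\ge4T$.
Applying \eqref{eq:cert} to $c=P\bar r=Pt-\Pi(t)$ gives $4\,\E\|Pt-\Pi(t)\|^2\le\|Pt\|^2$. \qed

\section{Proof of Theorem \ref{thm:upper}}\label{app:upper}

The vectors $f$, $v$ and $\bar f$ of Algorithm~\ref{alg:outer} lie in $V$.
Let $w=v+Pa$ and
\[
\mathcal W=L(f)-L^*+\frac\mu2\|w-f^*\|^2+\mu\|Pa\|^2 .
\]
Since $\nabla L(f^*)\perp V$, strong convexity gives $\frac\mu2\|f^*\|^2\le L(0)-L^*$.
The initial value of $\mathcal W$ is therefore at most $2(L(0)-L^*)$.

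Condition on the state before a round.
Put $e=(1-\tau)Pa$ and $d=(\tau/\mu)Pg$, so that $Pc=e-d$ and $\|Pg\|^2=4\mu S\|d\|^2$.
Smoothness and $\Pi(g)\in V$ give
\[
L(f^+)\le L(\bar f)+\frac1{2S}\big(\|\Pi(g)-Pg\|^2-\|Pg\|^2\big).
\]
Applying Lemma~\ref{lem:inner} to $g$ and to $c$, we obtain
\begin{equation}\label{eq:b1}
\E L(f^+)\le L(\bar f)-\tfrac32\mu\|d\|^2,\qquad \E\|Pa^+\|^2\le\tfrac14\|e-d\|^2 .
\end{equation}
The term $\hat c$ cancels in $v^++Pa^+$, so $w^+=(1-\tau)w+\tau\bar f-d$. Thus
\begin{equation}\label{eq:b2}
\frac\mu2\|w^+-f^*\|^2\le\frac\mu2\Big[(1-\tau)\|w-f^*\|^2+\tau\|\bar f-f^*\|^2+\|d\|^2\Big]+X,
\end{equation}
where $X=-\tau\ip g{(1-\tau)w+\tau\bar f-f^*}$.
We have
\[
(1-\tau)w+\tau\bar f-f^*=(\bar f-f^*)+(1-\tau)(v-\bar f)+e,\qquad \tau(v-\bar f)=\bar f-f .
\]
Strong convexity and convexity now give
\begin{align}
X&=\tau\ip g{f^*-\bar f}+(1-\tau)\ip g{f-\bar f}-\mu\ip de\nonumber\\
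&\le\tau L^*+(1-\tau)L(f)-L(\bar f)-\frac{\tau\mu}2\|\bar f-f^*\|^2-\mu\ip de .\label{eq:b3}
\end{align}
Combining \eqref{eq:b1}, \eqref{eq:b2} and \eqref{eq:b3},
\[
\E\,\mathcal W^+\le(1-\tau)\Big[L(f)-L^*+\frac\mu2\|w-f^*\|^2\Big]+\mu\Big[\tfrac14\|e-d\|^2-\|d\|^2-\ip de\Big].
\]
The last bracket equals $\|e\|^2-\frac34\|e+d\|^2$, which is at most $(1-\tau)\|Pa\|^2$.
Hence $\E\,\mathcal W^+\le(1-\tau)\mathcal W$.

A round uses $4J\le16T+4\le20T$ fits, so there are at least $M/(20T)-1$ rounds.
As $\tau\le1/2$,
\[
\E[L(\hat f)-L^*]\le2(1-\tau)^{M/(20T)-1}(L(0)-L^*)\le4e^{-\tau M/(20T)}(L(0)-L^*).
\]
This is \eqref{eq:main}.
Each fit uses subclass $k$ with probability $T_k/T$.
The bound on $T$ follows from \eqref{eq:Tk} and $\bar\Theta\ge\Theta$. \qed

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

We may assume $M\ge1$.
We construct one block of examples with its subclass, combine $K-1$ such blocks, and then bound what a fit can reveal.

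\subsection{One Block}

Fix $1\le\beta\le R$, and put $\Lambda=\sqrt\kappa\,\beta R\ge1$.
Let $D\ge M+2$ be an integer large enough for Lemma~\ref{lem:chain} below.

\textbf{Examples.}
The block has three groups of examples, each divided into levels $1,\dots,D$.
In each group, level $j$ consists of one \emph{chain} example, one \emph{padding} example, and some \emph{decoys}.
Put $\eta=1/(2M(1+400D^2))$.
We choose the numbers of decoys for $j=D,D-1,\dots,1$ in turn, so that in each group the decoys of level $j$ form a fraction at least $1-\eta$ of the examples of levels $\ge j$.

Labels are pairs $y_i=(h_i,t_i)$, and $l(y_i,f)=\frac{h_i}2(f-t_i)^2$.
We set $h_i=S$ in groups 1 and 2, and $h_i=\mu$ in group 3.
All $t_i$ are zero, except for a value $t>0$ at the level-1 chain example of group 3.

\textbf{The span.}
For $\xi\in\R^D$ put $\xi_{D+1}=0$ and $(\Delta\xi)_j=\xi_j-\xi_{j+1}$.
Let $Z$ be the space of vectors on the block whose values at the level-$j$ chain examples of groups 1, 2 and 3 are
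\[
\xi_j,\qquad\beta(\Delta\xi)_j,\qquad\xi_j/R\qquad(j\in[D])
\]
for some $\xi$.
The values at padding examples and decoys are arbitrary.
Let $U$ be the space of all vectors supported on group 1.
A vector in $Z+U$ still determines $\xi$ through group 3.

Let $Q_j:Z\to Z$ set to zero all $\xi_i$ with $i>j$, and all padding and decoy values above level $j$.
Then $Q_D$ is the identity, and $Q_jz$ vanishes above level $j$.
On levels $\le j$, the vector $Q_jz$ agrees with $z$, except that its group-2 chain value at level $j$ is $\beta\xi_j$.
Define the norm $\|z\|_*=\max_j\|Q_jz\|$ on $Z$.
Since $\xi_j^2=\sum_{i\ge j}(\Delta\xi)_i(\xi_i+\xi_{i+1})\le2\|\xi\|\|\Delta\xi\|$, we have
\begin{equation}\label{eq:sob}
\|z\|_*^2\le\|z\|^2+2\beta^2\|\xi\|\|\Delta\xi\| .
\end{equation}

\textbf{The subclass.}
Let $\mathcal Z$ be a finite subset of the unit ball of $\|\cdot\|_*$ that is a $\frac12$-net of this ball in the same norm.
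For every vector $c$ on the block,
\begin{equation}\label{eq:net}
\max_{z\in\mathcal Z}\ip zc\ge\tfrac12\max_{\|z\|_*\le1}\ip zc .
\end{equation}
Put $\lambda_j=\frac12-\frac j{4D}$.
For $j\in[D]$, $z\in\mathcal Z$ and $s\in\{-1,1\}^3$, define a hypothesis \emph{of level $j$} by
\[
b_{j,z,s}=\lambda_jQ_jz+\sum_{g=1}^3s_g\rho_g\,e_{g,j}.
\]
Here $e_{g,j}$ is the indicator of the padding example of group $g$ and level $j$.
The number $\rho_g>0$ is chosen so that $b_{j,z,s}$ has squared norm $1/3$ on group $g$.
It exists and is unique, because $\|\lambda_jQ_jz\|^2\le1/4$.
These hypotheses form a finite set $\mathcal B\subset Z$ of unit vectors, which we enumerate by a fixed order on the triples $(j,z,s)$.
Write $N(c)=\max_{b\in\mathcal B}|\ip bc|$.

\begin{lemma}\label{lem:angles}
(a) For $c\in Z$, we have $\|c\|^2\le128\beta\,N(c)^2$. In particular, $\mathcal B$ spans $Z$.

(b) For $c\in Z+U$ with group-1 part $u$, we have $\|c\|^2\le194R^2\big(N(c)^2+\|u\|^2\big)$.
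\end{lemma}

\begin{proof}
Take hypotheses of level $D$ whose signs $s_g$ agree with $c$ at the padding examples.
By \eqref{eq:net} and $\lambda_D=1/4$,
\begin{equation}\label{eq:dual}
\ip zc\le8N(c)\|z\|_*\qquad\text{for all }z\in Z\text{ and all }c .
\end{equation}

(a) We have $2\beta\|\xi\|\|\Delta\xi\|\le\|\xi\|^2+\beta^2\|\Delta\xi\|^2\le\|c\|^2$.
So \eqref{eq:sob} gives $\|c\|_*^2\le2\beta\|c\|^2$.
Now use \eqref{eq:dual} with $z=c$.

(b) Let $c'=c-u$, and let $\xi$ be the parameter of $c$.
Then $\|\xi\|^2/R^2+\beta^2\|\Delta\xi\|^2\le\|c'\|^2$.
It follows that $\|\xi\|\le R\|c'\|$ and $2\beta^2\|\xi\|\|\Delta\xi\|\le\beta R\|c'\|^2$.
Let $\hat\xi\in U$ place $\xi$ on the chain examples of group 1, so that $z=c'+\hat\xi\in Z$.
By \eqref{eq:sob} and $1\le\beta\le R$,
\[
\|z\|_*^2\le(1+R^2+\beta R)\|c'\|^2\le3R^2\|c'\|^2 .
\]
Then \eqref{eq:dual} gives
\[
\|c'\|^2=\ip zc-\ip{\hat\xi}u\le R\|c'\|\big(8\sqrt3\,N(c)+\|u\|\big).
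\]
By Cauchy--Schwarz, $\|c'\|^2\le193R^2(N(c)^2+\|u\|^2)$. Adding $\|u\|^2$ proves (b).
\end{proof}

The \emph{gap} of a vector in $Z+U$ is its loss on the block minus the least such loss over $Z+U$.

\begin{lemma}\label{lem:chain}
The gap of $0$ is a positive multiple of $t^2$.
If $D$ is large enough in terms of $M$ and $\Lambda$, the following holds for $1\le m\le M+1$.
Every vector in $Z+U$ with $\xi_j=0$ for all $j>m$ has gap at least $\frac12e^{-2m/\Lambda}$ times the gap of $0$.
\end{lemma}

\begin{proof}
For given $\xi$, the loss is least when all group-1, padding and decoy values vanish.
It then equals
\[
\frac\mu{2R^2}\big(\|\xi-Rt\,e_1\|^2+\Lambda^2\|\Delta\xi\|^2\big).
\]
Let $A_m$ be the leading $m\times m$ block of $I+\Lambda^2\Delta^\top\Delta$, and let $G_m=(A_m^{-1})_{11}$.
The largest decrease from $\xi=0$ that uses only the first $m$ coordinates is $\frac12\mu t^2G_m$.
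So the gap of $0$ is $\frac12\mu t^2G_D$, and the ratio of gaps is at least $1-G_m/G_D$.

Define $\nu$ by $2\sinh(\nu/2)=1/\Lambda$. Then $0<\nu\le1/\Lambda$ and $2\cosh\nu-2=\Lambda^{-2}$.
The matrix $\Delta^\top\Delta$ is tridiagonal, with diagonal $(1,2,\dots,2)$ and off-diagonal entries $-1$.
Hence $\zeta_j=\sinh(\nu(m+1-j))$ satisfies $A_m(\zeta_1,\dots,\zeta_m)^\top=\Lambda^2(\zeta_0-\zeta_1)e_1$, and
\[
G_m=\frac{\zeta_1}{\Lambda^2(\zeta_0-\zeta_1)}=\frac{e^{-\nu/2}}\Lambda\cdot\frac{1-e^{-2\nu m}}{1+e^{-\nu(2m+1)}} .
\]
It follows that $\lim_{D\to\infty}(1-G_m/G_D)\ge e^{-2\nu m}\ge e^{-2m/\Lambda}$.
Only finitely many $m$ are involved, so one large $D$ serves for all of them.
\end{proof}

\subsection{The Instance}

Let $k_0\in\{1,2\}$ be the index with the smaller value of $p_kT_k$.
For each $k\ne k_0$ take a separate block, with
\[
R_k^2=\frac{q\phi_k}{200\,\bar\Theta^2},\qquad\beta_k=\min\Big\{R_k,\frac1{128\,\theta_k^2}\Big\},\qquad\Lambda_k=\sqrt\kappa\,\beta_kR_k .
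\]
The hypotheses of the theorem ensure $1\le\beta_k\le R_k$.
Let $\mathcal B_k$ be the subclass of this block, extended by zero to the other blocks.

Let $\mathcal B_{k_0}$ be a finite net of the unit sphere of $\bigoplus_kU_k$.
We take it fine enough that $N_{k_0}(c)^2\ge0.97\|u\|^2$, where $u$ is the part of $c$ on all the first groups.
The examples have distinct features $x_i=i$, so all these vectors are predictions of functions.

By Lemma~\ref{lem:angles}(a) and the choice of the net, every subclass has angle at least $\theta_k$, and $V=\bigoplus_k(Z_k+U_k)$.
Since $q\phi_k\le\min\{\phi_k,\phi_{k_0}\}$, summing Lemma~\ref{lem:angles}(b) over the blocks gives, for $c\in V$,
\[
\bar\Theta^2\|c\|^2\le\sum_{k\ne k_0}\phi_kN_k(c)^2+0.97\,\phi_{k_0}\|u\|^2\le\sum_k\phi_kN_k(c)^2 .
\]
The instance thus has the required angles.

As $128\sqrt{200}<1811$ and $q\le1$, we have $\Lambda_k\ge q\sqrt\kappa\,T_k/1811$.
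By the choice of $k_0$,
\begin{equation}\label{eq:Gamma}
\Gamma:=\sum_{k\ne k_0}p_k\Lambda_k\ge\frac{q\sqrt\kappa}{3622}\sum_kp_kT_k .
\end{equation}
Choose the label $t$ of block $k$ so that the gap of $0$ on that block is $p_k\Lambda_k/\Gamma$.
Then $L(0)-L^*=1$.

The Newton weights are $W=\mathrm{diag}(h_i)$ at every point.
The value $\ip{Wb}b$ equals $(2S+\mu)/3$ on $\mathcal B_k$ for $k\ne k_0$, and it equals $S$ on $\mathcal B_{k_0}$.
A weighted fit to $r$ is therefore a known multiple of $F_k(Wr)$.
We may thus assume that all fits have unit weights.

Finally, in each group of each block, assign the roles of levels $\ge2$ to the examples by an independent uniform permutation.
This does not change the training set, the set $\mathcal B_{k_0}$, or any of the bounds above.

\subsection{Each Fit Uncovers One Level}

Consider a \emph{truncated run} of the method.
In it, the $m$-th request to a subclass $k\ne k_0$ is answered by the best hypothesis of level at most $m+1$.
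Requests to $k_0$ are answered exactly.
We claim that, with probability at least $1/2$, all answers in this run equal the true fits.

Fix the random seed of the method.
Expose the roles of level $m+1$ in block $k$ at the $m$-th request to subclass $k$.
Truncated answers depend only on exposed roles.
So when this request is made, its target is determined by what has already been exposed, and the roles of levels $>m$ are still uniformly distributed within each group.

Write the restriction of the target to the block as $r^{\rm old}+r^{\rm dec}+r^{\rm rest}$.
The three parts are supported on levels $\le m$, on the decoys of level $m+1$, and on the remaining examples.
The quantity $H=\|r^{\rm dec}\|^2+\|r^{\rm rest}\|^2$ is determined before the exposure, and the conditional expectation of $\|r^{\rm rest}\|^2$ is at most $\eta H$.
By Markov's inequality, with conditional probability at least $1-1/(2M)$ we have $\|r^{\rm rest}\|^2\le H/(1+400D^2)$, that is,
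\begin{equation}\label{eq:good}
\|r^{\rm rest}\|\le\|r^{\rm dec}\|/(20D).
\end{equation}

Assume \eqref{eq:good}, and put $\sigma=\max_{z\in\mathcal Z}|\ip z{r^{\rm old}+r^{\rm dec}}|$.
The vector $r^{\rm dec}$ lies in $Z$ and has $\|r^{\rm dec}\|_*=\|r^{\rm dec}\|$.
So \eqref{eq:net} gives $\sigma\ge\|r^{\rm dec}\|/2$, and hence $\|r^{\rm rest}\|\le\sigma/(10D)$.

For $j\ge m+1$, the unit vector $b_{j,z,s}$ agrees with $\lambda_jz$ on the support of $r^{\rm old}+r^{\rm dec}$.
The largest value of $|\ip br|$ at level $j$ is therefore within $\sigma/(10D)$ of $\lambda_j\sigma$.
Consecutive values of $\lambda_j$ differ by $1/(4D)>2/(10D)$.
If $\sigma>0$, level $m+1$ thus strictly beats every higher level.
If $\sigma=0$, all hypotheses of levels $\ge m+1$ are orthogonal to the target, and one of them can be selected only when the fit is zero.
In both cases the truncated answer is the true fit.
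A union bound over at most $M$ requests proves the claim.

\subsection{Conclusion of the Proof}

Let $\mathcal G$ be the event that the true and truncated runs coincide, so that $\Pr(\mathcal G)\ge1/2$.
Let $m_k$ be the number of fits in subclass $k$ in the true run, and let $Y=\sum_kp_km_k$.
On $\mathcal G$, the output has $\xi_j=0$ for $j>m_k+1$ in block $k$, because hypotheses from $\mathcal B_{k_0}$ do not affect $\xi$.
Lemma~\ref{lem:chain}, the bound $\Lambda_k\ge1$ and Jensen's inequality give, on $\mathcal G$,
\[
L(\hat f)-L^*\ge\sum_{k\ne k_0}\frac{p_k\Lambda_k}\Gamma\cdot\frac12e^{-2(m_k+1)/\Lambda_k}\ge\frac1{2e^2}\,e^{-2Y/\Gamma}.
\]
Since $\E[Y\mid\mathcal G]\le2C$, a second use of Jensen's inequality yields
\[
\E[L(\hat f)-L^*]\ge\frac1{4e^2}\,e^{-4C/\Gamma},
\]
where the expectation is over the permutations and the seed.
Some fixed choice of permutations attains at least this value in expectation over the seed alone.
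The theorem follows from $4e^2<30$, from \eqref{eq:Gamma}, and from $L(0)-L^*=1$. \qed

\end{document}
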